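\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mathit{opt}}
\newcommand{\Oracle}{\mathit{Oracle}}
\newcommand{\GTM}{\textsc{Greedy-TM}}
\newcommand{\RTM}{\textsc{Random-TM}}
\newcommand{\DTM}{\textsc{Deterministic-TM}}
\newcommand{\DL}{\textsc{Deterministic-Large}}
\newcommand{\mech}[1]{\begin{center}\fbox{\parbox{0.9\textwidth}{#1}}\end{center}}

\begin{document}

\title{One Payment Bound for Budget Feasible Mechanisms\\ with Monotone Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer with a fixed budget and a monotone submodular valuation procures items from sellers whose costs are private. Jalaly and Tardos gave truthful, budget feasible, polynomial time mechanisms for this problem: a randomized $5$ approximation in general, and a deterministic $2.58$ approximation in large markets, where every single item has negligible value. The second is a case of their $1+r$ bound for large markets, which assumes an $r$ approximation oracle for the underlying optimization problem.

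We give a short, self-contained proof of these results from a single inequality on threshold payments. Summing the inequality over the winners shows that the classical greedy mechanism can be run with two thirds of the budget, where earlier analyses allowed one half. That mechanism alone is then a $2.5$ approximation in large markets, so the $2.58$ bound needs no oracle, no second mechanism, and no $1-1/e$ approximation theorem. Randomizing between it and the best single item gives a $4$ approximation in general. The same inequality proves the $1+r$ bound for large markets for every $r\ge1$.
\end{abstract}

\section{Introduction}

In \emph{budget feasible mechanism design}, introduced by Singer \cite{Sin10}, the buyer's budget constrains the payments that she makes, and these may be much larger than the sellers' costs. A greedy selection rule is easily seen to be truthful and to find a valuable set. The difficulty lies in bounding its payments. A winner is paid the highest bid with which he could have won, and with a submodular valuation a higher bid can change the entire rest of the greedy order. We handle this difficulty with one inequality, and use it to give a simpler proof of the results of Jalaly and Tardos \cite{JT17}.

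\paragraph{Our Model}
Each seller $i$ owns one item and has a private cost $c_i\ge0$. If he sells for $p_i$, his utility is $p_i-c_i$. The buyer has a budget $B>0$ and a public monotone submodular valuation $v$, accessed by value queries. A mechanism is \emph{budget feasible} if its payments always total at most $B$. It is a $\rho$ \emph{approximation} if its expected value is at least $\opt/\rho$, where $\opt$ is the largest value of a set whose true cost is at most $B$.

\paragraph{Our Contribution}
The \emph{threshold mechanism} lists the sellers greedily by cost per unit of marginal value. Let $S_i$ be the first $i$ sellers and let $m_i=v(S_i)-v(S_{i-1})$. Seller $i$ wins if $c_i/m_i\le\gamma B/v(S_i)$, where $\gamma$ is a parameter. We show that the payment of a winner satisfies
\begin{equation}\tag{$\star$}\label{eq:star}
p_i\,v(X)\ \le\ m_i\bigl(\gamma B+c(X\setminus S_i)\bigr)\qquad\text{for every set $X$ of sellers,}
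\end{equation}
where $c(\cdot)$ denotes total cost. We use this for two choices of $X$.

\begin{itemize}
\item In Section \ref{sec:threshold}, $X$ is the winning set. Seller $i$ is then charged only for the winners who come after him, and the payments sum to at most $\frac32\gamma B$. The choice $\gamma=\frac12$ gives the $5$ approximation of \cite[Corollary 3.5]{JT17}. The choice $\gamma=\frac23$ gives $4$ in general (randomized) and $2.5$ in large markets (deterministic), both in polynomial time.
\item In Section \ref{sec:large}, $X$ is an optimal set. This proves the $1+r$ theorem for large markets \cite[Theorem 4.3]{JT17}, for the same mechanism and with no case analysis of the payments. By the previous item, the oracle is needed only when $r<\frac32$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & Rand & Rand$^*$ & Det$^*$ & Det, LM & Rand, Oracle & Det, Oracle, LM\\
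\hline
\cite{JT17} & $5$ & $4$ & $4.56$ & $2.58$ & $4r$ or $4r+1$ & $1+r$\\
\hline
Proved here & $4$ & $4$ & $4.5$ & $2.5$ & $4$ & $\min\{1+r,\,2.5\}$\\
\hline
\end{tabular}
\caption{\small Ratios of randomized (Rand) and deterministic (Det) mechanisms. A star allows exponential time, LM is the large market limit, and Oracle allows an $r$ approximation oracle. Our three Rand entries are one polynomial time mechanism that uses no such oracle.}
\label{tab:summary}
\end{table}

Table \ref{tab:summary} shows that every bound in the summary table of \cite{JT17} follows. That paper has four separate proofs of budget feasibility, each by contradiction. It reaches $2.58$ by intersecting the threshold mechanism with a second, oracle based mechanism, and by invoking Sviridenko's $1-1/e$ theorem \cite{Svi04}. Here \eqref{eq:star} takes the place of the four proofs, and the other ingredients of the $2.58$ bound are not used. We do not reanalyze the purely oracle based mechanisms of \cite{JT17}, whose guarantees are subsumed, or revisit its crowdsourcing application.

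\paragraph{Related Work}
The threshold mechanism goes back to Singer \cite{Sin10}. Chen, Gravin and Lu \cite{CGL11} proved it budget feasible for $\gamma=\frac12$ and obtained the ratio $7.91$. Anari, Goel and Nikzad \cite{AGN14} introduced oracle mechanisms for large markets, including the device of deleting a seller before calling the oracle. They obtained the ratio $3$ in polynomial time and $2$ in exponential time.

The closest work to ours is \cite{CGL11} and \cite{JT17}. Up to parameters, the mechanisms below are theirs, as is the derandomization, and Lemma \ref{lem:approx} is Lemma 3.2 of \cite{JT17}, reproved here. Those papers also compare the run after a raised bid with the winning set or with the optimum. They do so to show that \emph{each} winner $i$ in the winning set $W$ receives at most his proportional share $Bm_i/v(W)$. That statement is false for $\gamma=\frac23$, as an example in Section \ref{sec:threshold} shows. Our contribution is to replace it with \eqref{eq:star} and to bound only the \emph{sum} of the payments.

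Later work on general markets uses clock auctions. Balkanski et al.\ \cite{BGGST22} obtained a deterministic $4.75$ approximation, Han et al.\ \cite{HWHC23} obtained $4.3$ (randomized) and $4.45$ (deterministic), and Han and Lu \cite{HL26} obtained $3.796$ deterministically in linear time. Thus our ratios for general markets are not the best known. Those auctions collect candidates who may be jointly unaffordable, and their analyses must also bound the value lost in discarding some of them. No such step occurs here, and their stated guarantees do not imply the large market bounds. We are not aware of an earlier polynomial time ratio below $2.58$ for large markets in this model.

\section{Preliminaries}

Every mechanism first discards the sellers who bid more than $B$. We write $A$ for the remaining sellers, and buy nothing if $A$ is empty. For $A'\subseteq A$ let $\opt(A')=\max\{v(X):X\subseteq A',\ c(X)\le B\}$, so that $\opt=\opt(A)$. Let $i^*$ maximize $v(i)$ over $A$. All ties are broken by a fixed order of the sellers.

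We assume $v(\emptyset)=0$ and write $m_j(S)=v(S\cup\{j\})-v(S)$. Monotonicity and submodularity say that $m_j(S)$ is nonnegative and does not increase as $S$ grows. Adding the elements of $X\setminus R$ to $R$ one at a time gives
\begin{equation}\label{eq:sub}
v(X)\le v(R)+\sum_{j\in X\setminus R}m_j(R).
\end{equation}

\emph{The large market assumption.} Put $\theta=v(i^*)/\opt$. As in \cite{JT17}, a ratio for large markets refers to the limit $\theta\to0$. Truthfulness and budget feasibility will hold for every $\theta$.

A selection rule is \emph{monotone} if a winner who lowers his bid, with the other bids fixed, remains a winner. The only outside result we use is the following.

\begin{theorem}[\cite{Mye81}]\label{thm:myerson}
A monotone selection rule is truthful and individually rational if losers are paid nothing and each winner is paid his \emph{threshold}, the supremum of the bids with which he would win.
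\end{theorem}

Indeed, each seller then faces a price that does not depend on his own bid. All our mechanisms pay thresholds, so we describe only whom they select. A randomized mechanism is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms.

\section{The Threshold Mechanism for Submodular Valuations}\label{sec:threshold}

Start with $S_0=\emptyset$. While some seller has positive marginal value for the current set $S$, add the one among them with the smallest \emph{rate} $c_j/m_j(S)$. Name the listed sellers $1,2,\dots$ in this order, and put
\[
S_i=\{1,\dots,i\},\qquad m_i=m_i(S_{i-1}),\qquad t_i=c_i/m_i .
\]
By \eqref{eq:sub}, the complete list has value $v(A)$. If $R\supseteq S_{i-1}$, the greedy choice gives $t_i\,m_j(R)\le t_i\,m_j(S_{i-1})\le c_j$ for every $j\notin R$. Hence, again by \eqref{eq:sub},
\begin{equation}\label{eq:greedy}
t_i\bigl(v(X)-v(R)\bigr)\le c(X\setminus R)\qquad\text{for all $X\subseteq A$ and $R\supseteq S_{i-1}$.}
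\end{equation}
Taking $R=S_i$ and $X=S_{i+1}$ shows that $t_i\le t_{i+1}$. Fix $\gamma\in(0,1]$.

\mech{$\GTM(\gamma)$: select every listed seller $i$ who passes the test $t_i\,v(S_i)\le\gamma B$.

\smallskip
$\RTM(\gamma)$: run $\GTM(\gamma)$ with probability $\frac{\gamma+1}{\gamma+2}$. Otherwise select $i^*$ alone.}

Both $t_i$ and $v(S_i)$ are nondecreasing in $i$, so the winning set $W$ of $\GTM(\gamma)$ is a prefix of the list. We check monotonicity, value and payments in turn.

\begin{lemma}\label{lem:mono}
Suppose that a seller raises his bid to $b\le B$ and is listed in the new run, with marginal value $m'$ and rate $t'=b/m'$. Let $S'$ be the new list up to and including him. Then he is also listed in the original run, say as seller $i$, and
\[
S'\supseteq S_i,\qquad m'\le m_i,\qquad t'\ge t_i .
\]
In particular, $\GTM(\gamma)$ is monotone.
\end{lemma}

\begin{proof}
The higher bid affects only this seller's rate and can only increase it. So the two runs agree as long as the original run chooses other sellers. Since the new run lists him, the original run must list him too, and $S_{i-1}\subseteq S'\setminus\{i\}$. Submodularity gives $m'\le m_i$, and hence $t'\ge t_i$. Thus $t_i\,v(S_i)\le t'v(S')$, and if he wins with the higher bid he wins with the lower one.
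\end{proof}

\begin{lemma}\label{lem:approx}
The winning set $W$ of $\GTM(\gamma)$ satisfies $\opt\le(1+\frac1\gamma)\,v(W)+\frac1\gamma\,v(i^*)$.
\end{lemma}

\begin{proof}
If every listed seller wins, then $v(W)=v(A)\ge\opt$. Otherwise $W=S_{k-1}$ and $t_k\,v(S_k)>\gamma B$ for some $k$. Inequality \eqref{eq:greedy} at step $k$, with $R=W$ and $X$ optimal, gives
\[
\opt-v(W)\le \frac{B}{t_k}<\frac{v(S_k)}{\gamma}\le\frac{v(W)+v(i^*)}{\gamma}.\qedhere
\]
\end{proof}

The payment bound is the same inequality \eqref{eq:greedy}, applied after a winner raises his bid.

\begin{lemma}\label{lem:pay}
In $\GTM(\gamma)$, the threshold $p_i$ of each winner satisfies \eqref{eq:star} for every $X\subseteq A$.
\end{lemma}

\begin{proof}
Let $b\ge c_i$ be a winning bid for $i$, and use the notation of Lemma \ref{lem:mono}. Apply \eqref{eq:greedy} in the new run, at the step that lists $i$, with $R=S'$. No bid outside $S'$ has changed, so
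\[
t'v(X)\ \le\ t'v(S')+c(X\setminus S')\ \le\ \gamma B+c(X\setminus S_i),
\]
where the second step holds because $i$ wins and $S'\supseteq S_i$. Multiply by $m_i$, use $b=t'm'\le t'm_i$, and take the supremum over $b$.
\end{proof}

\begin{lemma}\label{lem:budget}
$\GTM(\gamma)$ pays at most $\frac32\gamma B$ in total.
\end{lemma}

\begin{proof}
Let $W=S_k$ with $k\ge1$, and let $x_i=m_i/v(W)$, so that $x_1+\dots+x_k=1$. Seller $k$ passes the test, so each winner $j$ has $c_j\le t_km_j\le\gamma Bx_j$. Taking $X=W$ in \eqref{eq:star} gives
\[
\sum_{i\le k}p_i\ \le\ \sum_{i\le k}x_i\Bigl(\gamma B+\sum_{i<j\le k}c_j\Bigr)\ \le\ \gamma B\Bigl(1+\sum_{i<j\le k}x_ix_j\Bigr)\ \le\ \frac32\,\gamma B,
\]
since $2\sum_{i<j}x_ix_j\le(\sum_i x_i)^2=1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\gamma\le\frac23$. Then $\GTM(\gamma)$ is truthful and $\RTM(\gamma)$ is universally truthful. Both are individually rational and budget feasible, and run in polynomial time. The first is a $(1+\frac1\gamma)/(1-\frac\theta\gamma)$ approximation when $\theta<\gamma$, and the second is always a $1+\frac2\gamma$ approximation.
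\end{theorem}

\begin{proof}
Selecting $i^*$ alone is a monotone rule with threshold $B$. So the incentive claims follow from Lemma \ref{lem:mono} and Theorem \ref{thm:myerson}, and budget feasibility follows from Lemma \ref{lem:budget}. Substituting $v(i^*)=\theta\cdot\opt$ in Lemma \ref{lem:approx} gives the first ratio. The right side of that lemma is exactly $1+\frac2\gamma$ times the expected value of $\RTM(\gamma)$, which gives the second. The thresholds are computed in polynomial time at the end of this section.
\end{proof}

\begin{corollary}\label{cor:main}
$\RTM(\frac12)$ is a $5$ approximation and $\RTM(\frac23)$ is a $4$ approximation. In large markets, $\GTM(\frac23)$ is a deterministic $2.5$ approximation.
\end{corollary}

To see why it matters to sum the payments, take $B=150$, $\gamma=\frac23$, and four elements of weights $18,2,35,45$. Three sellers, with costs $0,80,36$, cover the elements of weights $\{18,2\}$, $\{35,45\}$ and $\{2,35\}$ respectively, and $v$ is the total weight covered. The first two sellers win, $v(W)=100$, and the first seller's proportional share is $30$. If he bids $31$, he is listed right after the third seller, because $\frac{31}{18}<\frac{80}{45}$. He still wins, because $\frac{31}{18}\cdot55<100$. So he is paid more than his share.

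\paragraph{Exponential time mechanism.}
The remaining entry for general markets in Table \ref{tab:summary} comes from the derandomization used in \cite{CGL11,JT17}.

\mech{$\DTM$: if $\opt(A\setminus\{i^*\})\le\frac72v(i^*)$, select $i^*$ alone. Otherwise run $\GTM(\frac23)$.}

\begin{corollary}
$\DTM$ is a truthful, individually rational, budget feasible $4.5$ approximation.
\end{corollary}

\begin{proof}
A bid of $i^*$ in $[0,B]$ does not affect the branch. Any other seller can win only in the second branch, and lowering his bid cannot decrease $\opt(A\setminus\{i^*\})$. So the rule is monotone. The first branch pays $B$, and in the second the thresholds are at most those of $\GTM(\frac23)$. In the first branch, $\opt\le\opt(A\setminus\{i^*\})+v(i^*)\le\frac92v(i^*)$. In the second, $\theta<\frac27$, and Theorem \ref{thm:main} gives a ratio of at most $\frac{35}{8}$.
\end{proof}

\paragraph{Computing the payments.}
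For a winner $i$ of $\GTM(\gamma)$, let $R_0\subset\dots\subset R_q$ be the greedy sets computed without $i$. Let $s_j$ be the rate of the seller added to $R_j$, with $s_q=\infty$. Then
\begin{equation}\label{eq:price}
p_i=\max_{j:\ m_i(R_j)>0}\ m_i(R_j)\cdot\min\Bigl\{s_j,\ \frac{\gamma B}{v(R_j\cup\{i\})}\Bigr\}.
\end{equation}
Indeed, whatever $i$ bids, the run follows $R_0,R_1,\dots$ until he is listed. If he wins right after $R_j$, his bid is at most the $j$th term. Conversely, a bid below the $j$th term lists him right after some $R_h$ with $h\le j$. He then wins, because $m_i(R_h)\ge m_i(R_j)$ and $v(R_h\cup\{i\})\le v(R_j\cup\{i\})$.

\section{A $1+r$ Approximation Mechanism for Large Markets}\label{sec:large}

Let $r\ge1$. An \emph{$r$ approximation oracle} is a deterministic procedure that takes a set $A'$ of sellers with their bids and returns a number $\Oracle(A')$ between $\opt(A')/r$ and $\opt(A')$. It need not be monotone in the bids. The mechanism of \cite[Section 4]{JT17} can be written as follows.

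\mech{$\DL(r)$: select every winner $i$ of $\GTM(\frac1r)$ who also satisfies
\[
v(S_i)\le\tfrac{r}{r+1}\,\Oracle(A\setminus\{i\}).
\]}

\begin{theorem}\label{thm:large}
Given an $r$ approximation oracle, $\DL(r)$ is truthful, individually rational and budget feasible, and it runs in polynomial time apart from the oracle calls. Its winning set $U$ satisfies
\[
\opt\le(1+r)\,v(U)+(2+r)\,v(i^*).
\]
In particular, it is a $1+r$ approximation in large markets.
\end{theorem}

\begin{proof}
\emph{Monotonicity.} The right side of the added test does not depend on the bid of $i$. By Lemma \ref{lem:mono}, lowering his bid can only shrink the prefix that ends with him. So the rule is monotone.

\emph{Approximation.} If every listed seller wins, then $v(U)\ge\opt$. Otherwise let $k$ be the first listed seller outside $U$, so that $S_{k-1}\subseteq U$. If $k$ loses in $\GTM(\frac1r)$, then that mechanism selects exactly $S_{k-1}$, and Lemma \ref{lem:approx} gives the claim. If he fails the added test, then
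\[
\opt-v(i^*)\le\opt(A\setminus\{k\})\le r\,\Oracle(A\setminus\{k\})<(1+r)\,v(S_k)\le(1+r)\bigl(v(U)+v(i^*)\bigr).
\]

\emph{Budget.} An added test cannot raise a threshold. So \eqref{eq:star}, with $\gamma=\frac1r$ and $X$ optimal, gives $p_i\le\frac{r+1}{r}Bm_i/\opt$ for every $i\in U$. If $\ell$ is the last seller in $U$, his added test gives $\sum_{i\in U}m_i\le v(S_\ell)\le\frac{r}{r+1}\opt$. Hence $\sum_{i\in U}p_i\le B$.

Finally, the thresholds are given by \eqref{eq:price} with $\gamma=\frac1r$ and the maximum restricted to those $j$ with $v(R_j\cup\{i\})\le\frac{r}{r+1}\Oracle(A\setminus\{i\})$. The same argument applies, since this condition passes from $j$ to every $h\le j$.
\end{proof}

\end{document}
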